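# A BFGS Method for KKT Systems with a Degeneracy-Independent Superlinear Rate under a Polyak–Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a safeguarded BFGS method for the KKT system of a nonconvex program with $n$ variables, $m$ inequality constraints and any number of equality constraints. It uses first derivatives only, has linear subproblems, and needs no problem constants. Suppose that the derivatives entering the KKT system are bounded and Lipschitz continuous around the initial level set, and that the squared Fischer–Burmeister residual satisfies a Polyak–Łojasiewicz inequality on that set. Then the iterates converge Q-superlinearly, and $k$ iterations reduce the residual by a factor $(\Gamma/k)^{k/2}$. The constant $\Gamma$ is linear in $n$ and $m$, and otherwise depends only on the constants in these two hypotheses. Strict complementarity, constraint qualifications and isolated solutions are not required. Without the Polyak–Łojasiewicz inequality, we bound the work needed to reach a point where the residual is small or nearly stationary. We also show that the BFGS method of Li, Yamashita and Fukushima, with admissible parameters, can converge only linearly when strict complementarity fails.

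**Key Words** KKT system, BFGS method, degeneracy, global convergence, non-asymptotic superlinear convergence

## 1. Introduction

We are concerned with the problem

$$\min f(x)\quad\text{s.t.}\quad g(x)\ge0,\quad h(x)=0, \tag{1.1}$$

where $f:R^n\to R$, $g:R^n\to R^m$ and $h:R^n\to R^\ell$ are of class $C^2$. With $z=(x,\lambda,\mu)$, its KKT system is

$$L(z):=\nabla f(x)-\nabla g(x)\lambda-\nabla h(x)\mu=0,\quad h(x)=0,\quad 0\le\lambda\perp g(x)\ge0. \tag{1.2}$$

The Fischer–Burmeister function $\phi(a,b)=\sqrt{a^2+b^2}-a-b$ [7] turns (1.2) into the nonsmooth equation

$$F(z):=\big(L(z),\,h(x),\,\phi(g_1(x),\lambda_1),\dots,\phi(g_m(x),\lambda_m)\big)=0. \tag{1.3}$$

Li, Yamashita and Fukushima [16] solved (1.3) by a globalized BFGS method with linear subproblems. They proved superlinear convergence assuming that the iterates converge to a strictly complementary solution with a nonsingular Jacobian. They asked whether strict complementarity can be dropped.

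Local superlinear convergence of other quasi-Newton methods is known under weaker conditions. Qi and Jiang [18] treat semismooth KKT equations. Fernández [6] needs only second-order sufficiency for a stabilized SQP method. Martínez and Fernández [17] allow nonisolated solutions in a secant version of the LP-Newton method [4]. These results are asymptotic, and the last two methods solve inequality constrained subproblems.

Explicit superlinear rates are more recent. For unconstrained strongly convex problems, local rates appear in [21] and global rates in [11, 13], among others. Wang, Fadili and Ochs [24, 25] cover composite problems, including nonconvex ones, by solving a variable metric proximal subproblem at each step. Jin and Yu [12] obtain a global rate for BFGS on convex problems with linear equality constraints, and leave inequality constraints open.

Inequalities create a specific difficulty. A method with linear subproblems has to guess the active set. Bounds on the time needed to identify that set depend on a margin, such as the smallest positive number among $g_i(x^*)$ and $\lambda_i^*$; see, e.g., [3]. This margin can be arbitrarily small in a well conditioned problem.

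We obtain a global rate in which no margin occurs. Let $\psi=\frac12\|F\|^2$. Our regularity condition is the Polyak–Łojasiewicz inequality

$$\|\nabla\psi(z)\|\ge\|F(z)\|/\kappa. \tag{1.4}$$

Let $M$ be the smoothness bound of Assumption A in Section 5, and let $\kappa\ge M$. The main result, Theorem 5.1, says that if (1.4) holds on the initial level set, then the iterates converge Q-superlinearly and

$$\|F(z_k)\|\le\Big(\frac{\Gamma}{k}\Big)^{k/2}\|F(z_0)\|,\qquad \Gamma=O\big(M^2\kappa^2(n+\kappa^2)+m\log\kappa\big). \tag{1.5}$$

All but at most $\Gamma$ iterations take a full quasi-Newton step and evaluate first derivatives at no more than two new points. Each of the others needs $O(M^2\kappa^2\log M)$ evaluations. In terms of $\psi$ the rate is $(\Gamma/k)^k$, the form obtained in [12] for the objective gap under linear equality constraints. To our knowledge, (1.5) is the first explicit global superlinear rate for a quasi-Newton method with linear subproblems on (1.1). Four further results accompany it.

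* Under Assumption A alone, we bound the number of evaluations needed to reach a point that has a small residual or violates (1.4) (Corollary 5.1).
* If one accumulation point has a noncritical multiplier, and the second derivatives are Lipschitz at that point, then the whole sequence converges Q-superlinearly (Theorem 5.2). This removes the assumptions of convergence, strict complementarity and nonsingularity made in [16].
* Under the hypotheses of (1.5), a variant that refreshes one matrix column per iteration converges doubly exponentially after $O(n+m\log\kappa+\log^2\kappa)$ iterations (Theorem 5.3).
* For the unmodified method of [16], the question raised there has a negative answer (Proposition 5.2). Our algorithm is a different one.

Several ingredients are borrowed. Estimating active sets from a residual goes back to [5], and Gauss–Newton steps on the resulting overdetermined system appear in [10]. Using symmetry to replace a transposed Jacobian product by a difference is due to [14, 16]. Shifted secant vectors are used in [15], greedily chosen update directions in [20], and a gradient safeguard for BFGS in [13]. Our matrix estimate is a bounded deterioration argument [1]. The idea that each constraint can obstruct progress only over a short range of scales comes from linear programming [22, 23]. The main new step is Lemmas 5.1 and 5.2, which establish such a count for nonlinear KKT systems with singular Jacobians and inexact Hessians.

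Section 2 collects properties of the residual, and Section 3 states the algorithm. Global convergence is treated in Section 4 and the rates in Section 5. Section 6 discusses limitations.

## 2. Residual Function and Its Properties

Vector norms are Euclidean. Matrix norms are spectral, except for the Frobenius norm $\|\cdot\|_F$. The closed ball of radius $t$ about $z$ is $\mathbb B(z,t)$.

We separate the smooth and nonsmooth parts of $F$. Put

$$c(z)=(g(x),\lambda)\in R^{2m},\qquad S(z)=(L(z),h(x),c(z)).$$

The components $c_i$ and $c_{m+i}$ form the $i$th *pair*. Then $F=\Psi\circ S$, where $\Psi$ keeps the first $n+\ell$ components and applies $\phi$ to each pair. Write $\chi=\frac12\|\Psi\|^2$, so that $\psi=\chi\circ S$.

Second derivatives enter the Jacobian $S'(z)$ only through the symmetric block $H(z)=\nabla_xL(z)$. We write $S'(z;W)$ for $S'(z)$ with this block replaced by $W$.

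The first lemma records standard facts with the constants we need.

**Lemma 2.1** *For all $\zeta,\zeta'\in R^{n+\ell+2m}$ and $a,b\in R$:*

*(i) $\|\Psi(\zeta)-\Psi(\zeta')\|\le3\|\zeta-\zeta'\|$.*

*(ii) $|\min(a,b)|\le2|\phi(a,b)|$ and $\operatorname{dist}(\zeta,\Psi^{-1}(0))\le3\|\Psi(\zeta)\|$.*

*(iii) $\chi$ is continuously differentiable, $\|\nabla\chi\|\le3\|\Psi\|$, and*

$$\chi(\zeta')\le\chi(\zeta)+\nabla\chi(\zeta)^T(\zeta'-\zeta)+5\|\zeta'-\zeta\|^2.$$

**Proof** The function $\phi$ has Lipschitz constant $1+\sqrt2$, which gives (i).

For (ii), let $a\le b$. If $a+b\le0$, then $\phi(a,b)\ge|a|$. Otherwise $b\ge|a|$, and

$$|\phi(a,b)|=\frac{2|a|b}{\sqrt{a^2+b^2}+a+b}\ge\frac{|a|}2.$$

The zero $(0,\max(b,0))$ of $\phi$ lies within $\sqrt2|a|$ of $(a,b)$. This gives the distance bound.

For (iii), the gradient of $\frac12\phi^2$ is $\phi\nabla\phi$ away from the origin and zero at the origin. It is continuous and has norm at most $3|\phi|$. For $w,w'\in R^2$ with $w\ne0$,

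$$\phi(w')-\phi(w)-\nabla\phi(w)^T(w'-w)=\|w'\|-\frac{w^Tw'}{\|w\|}\in\Big[0,\frac{\|w'-w\|^2}{2\|w\|}\Big]. \tag{2.1}$$

Since $|\phi(w)|\le(1+\sqrt2)\|w\|$, the first-order remainder of $\frac12\phi^2$ is at most

$$\tfrac12\big[(1+\sqrt2)+(1+\sqrt2)^2\big]\|w'-w\|^2\le5\|w'-w\|^2.$$

This bound also holds for $w=0$. Summing over the components proves (iii). □

Next we relate (1.4) to a familiar condition. Let $\bar z$ be a KKT point and $\mathcal M$ the polyhedron of multipliers at $\bar x$. Consider the error bound

$$\|x-\bar x\|+\operatorname{dist}((\lambda,\mu),\mathcal M)=O(\|F(z)\|)\qquad(z\to\bar z). \tag{2.2}$$

It is equivalent to noncriticality of $(\bar\lambda,\bar\mu)$, and it follows from the second-order sufficient condition without any constraint qualification [9]. (The residual in [9] uses $\min$ in place of $\phi$; the two are equivalent up to constant factors.) It also holds under Assumption B of [16], by Lemma 5.1 there.

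**Lemma 2.2** *If (2.2) holds, then (1.4) holds near $\bar z$ for some $\kappa$.*

**Proof** Otherwise there are points $z^k\to\bar z$ with $t_k=\|F(z^k)\|>0$ and $\nabla\psi(z^k)=o(t_k)$. By (2.2), there are KKT points $\hat z^k=(\bar x,\hat\lambda^k,\hat\mu^k)$ with $z^k-\hat z^k=O(t_k)$. Pass to a subsequence along which $\hat\lambda_i^k/t_k$ is bounded for $i$ in some set $J$ and tends to infinity for $i\notin J$.

Then $\bar\lambda_J=0$, so the polyhedron $\{(\lambda,\mu)\in\mathcal M:\lambda_J=0\}$ is nonempty. By Hoffman's bound [8], the distance to a fixed nonempty polyhedron is at most a constant times the violation of its constraints. Hence there are KKT points $\tilde z^k=(\bar x,\tilde\lambda^k,\tilde\mu^k)$ with $\tilde\lambda^k_J=0$ and $z^k-\tilde z^k=O(t_k)$.

Let $w^k$ and $\tilde w^k$ be the values of a fixed pair at $z^k$ and $\tilde z^k$. Either $\tilde w^k=0$ for all $k$, or $\|\tilde w^k\|/t_k\to\infty$. In both cases (2.1) gives, whenever $w^k\ne0$,

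$$\nabla\phi(w^k)^T(w^k-\tilde w^k)=\phi(w^k)+o(t_k).$$

Multiply by $\phi(w^k)$, sum over the pairs, and add the contributions of $L$ and $h$. This yields

$$\nabla\chi(S(z^k))^T\big(S(z^k)-S(\tilde z^k)\big)=t_k^2+o(t_k^2).$$

Moreover $S(z^k)-S(\tilde z^k)=S'(z^k)(z^k-\tilde z^k)+o(t_k)$. Thus $\nabla\psi(z^k)^T(z^k-\tilde z^k)=t_k^2+o(t_k^2)$. The left side is $o(t_k^2)$, a contradiction. □

## 3. Algorithm

At iteration $k$ we have a point $z_k$, a radius factor $\Lambda_k\ge2$, a shift $\sigma_k>0$ and a positive definite $n\times n$ matrix $B_k$. Put

$$r_k=\|F(z_k)\|,\qquad\Delta_k=\Lambda_kr_k,\qquad\gamma_k=\frac1{18\Lambda_k},\qquad W_k=B_k-\sigma_kI.$$

The shift allows $W_k$ to approximate an indefinite Hessian.

We try to drive to zero the components of $c$ indexed by

$$I_k=\{j:\ c_j(z_k)\le(1+\|\nabla c_j(z_k)\|)\Delta_k\}. \tag{3.1}$$

By Lemma 2.1(ii), $I_k$ contains at least one member of each pair. Let $E_k(z)=(L(z),h(x),c_{I_k}(z))$, and let $A_k$ consist of the corresponding rows of $S'(z_k;W_k)$.

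The step is the usual truncated singular value solution of $A_kp=-E_k(z_k)$. Let $\Pi_k$ be the orthogonal projector onto the span of the eigenvectors of $A_kA_k^T$ with eigenvalues greater than $\gamma_k^2$. Solve

$$A_kA_k^Tv_k=-\Pi_kE_k(z_k),\qquad v_k\in\operatorname{range}\Pi_k. \tag{3.2}$$

This system is positive definite on the indicated subspace. Set

$$p_k=A_k^Tv_k,\qquad R_k=E_k(z_k)+A_kp_k=(I-\Pi_k)E_k(z_k).$$

These definitions give

$$\|A_k^TR_k\|\le\gamma_k\|R_k\|,\quad R_k^TE_k(z_k)=\|R_k\|^2,\quad\gamma_k\|v_k\|\le\|p_k\|,\quad v_k^TE_k(z_k)=-\|p_k\|^2. \tag{3.3}$$

The matrix $W_k$ is checked along at most two *test directions*. Let the superscript $x$ denote the first $n$ components of a vector. The test directions are the unit vectors along $p_k^x$ and $R_k^x$ if $\|p_k\|\le\Delta_k$, and along $v_k^x$ otherwise. Zero vectors are omitted. For each test direction $s$ we compute

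$$y=\big[L(x_k+ts,\lambda_k,\mu_k)-L(z_k)\big]/t, \tag{3.4}$$

with $t=\|p_k^x\|$ for the direction along $p_k^x$ and $t=\Delta_k$ in the other cases.

When $p_k$ is rejected, we use approximate gradient steps. For a primal-dual point $u$ and $t>0$, define

$$q(u,t)=S'(u;0)^T\nabla\chi(S(u))+\Big(\frac{L\big(u+t(L(u),0,0)\big)-L(u)}{t},\,0,\,0\Big). \tag{3.5}$$

This is $\nabla\psi(u)$ with the term $H(u)L(u)$ replaced by a difference quotient.

**Procedure D** Set $u_1=z_k$. For $j=1,2,\dots$, let $q_j=q(u_j,1/j)$. Let $\alpha_j$ be the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $\alpha\ge1/j$ such that

$$\alpha\|q_j\|\le\|F(u_j)\|,\qquad\|F(u_j-\alpha q_j)\|^2\le\|F(u_j)\|^2-\alpha\|q_j\|^2. \tag{3.6}$$

If there is none, let $\alpha_j=0$. Set $u_{j+1}=u_j-\alpha_jq_j$. Return $u_{j+1}$ as soon as $\|F(u_{j+1})\|\le r_k/12$.

**Algorithm 1**

**Step 0.** Choose $z_0$. Set $\Lambda_0=2$, $\sigma_0=1$, $B_0=I$, $\nu_0=0$ and $k=0$.

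**Step 1.** If $r_k=0$, stop. Otherwise compute $p_k$ from (3.2).

**Step 2.** If $\|p_k\|\le\Delta_k$ and $\|F(z_k+p_k)\|\le r_k/2$, set $z_{k+1}=z_k+p_k$ and $\Lambda_{k+1}=\Lambda_k$, and go to Step 4.

**Step 3.** Obtain $z_{k+1}$ from Procedure D. Set $\Lambda_{k+1}=2\Lambda_k$ if $\|z_{k+1}-z_k\|>\Delta_k/4$, and $\Lambda_{k+1}=\Lambda_k$ otherwise.

**Step 4.** If there is no test direction, put $e_k=0$, leave $B,\sigma,\nu$ unchanged, and go to Step 6. Otherwise choose $(s_k,y_k)$ from (3.4) to maximize $e_k=\|y_k-W_ks_k\|$, and put $\hat y_k=y_k+\sigma_ks_k$.

**Step 5.** If $s_k^T\hat y_k>0$ and $\nu_k+e_k^2\le\sigma_k^2$, set $\sigma_{k+1}=\sigma_k$, $\nu_{k+1}=\nu_k+e_k^2$ and

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{\hat y_k\hat y_k^T}{s_k^T\hat y_k}. \tag{3.7}$$

Otherwise *restart*: set $\sigma_{k+1}=2\sigma_k$, $\nu_{k+1}=0$ and $B_{k+1}=\sigma_{k+1}I$.

**Step 6.** Increase $k$ by one and return to Step 1.

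An iteration that executes Step 3 is a *descent iteration*. An *evaluation* is the computation of $f,g,h$ and their first derivatives at one point $x$.

**Proposition 3.1** *Every $B_k$ is positive definite. Outside Procedure D, an iteration needs at most two new evaluations. Every completed iteration satisfies*

$$r_{k+1}\le r_k/2,\qquad\Delta_{k+1}\le\Delta_k/2. \tag{3.8}$$

**Proof** Formula (3.7) preserves positive definiteness when $s_k^T\hat y_k>0$. The only new points are $x_k+p_k^x$ and one point $x_k+\Delta_ks$. Finally, $\Lambda_k$ doubles only when $r_{k+1}\le r_k/12$. □

## 4. Global Convergence

The results of this section do not depend on how $W_k$ is chosen. From now on, the constants hidden in $O(\cdot)$ are absolute.

Let $\kappa\ge1$ and $M\ge2$. A point $u$ with $r=\|F(u)\|>0$ is called *$(\kappa,M)$-regular* if it satisfies (1.4), $\|S'(u)\|\le M$, and

$$\|S'(u')-S'(u)\|\le\frac1{48\kappa}+\frac{M\|u'-u\|}{r}\qquad\text{for all }u'\in\mathbb B(u,r). \tag{4.1}$$

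**Lemma 4.1** *Put $J=80M\max\{M,\kappa\}$, and consider a call of Procedure D at $z_k$.*

*(i) If $u_j$ is $(\kappa,M)$-regular and $j\ge J$, then $\alpha_j>1/(80M^2)$ and*

$$\|F(u_{j+1})\|^2\le\Big(1-\frac1{90M^2\kappa^2}\Big)\|F(u_j)\|^2.$$

*(ii) Any initial sequence of steps that all start from $(\kappa,M)$-regular points has total length at most $(3\kappa+\sqrt J)r_k$. If $\kappa\ge M$, it uses $O(M^2\kappa^2\log M)$ evaluations.*

**Proof** (i) Write $u=u_j$, $q=q_j$ and $r=\|F(u)\|$. By (3.5) and (4.1),

$$\|q-\nabla\psi(u)\|\le\Big(\frac1{48\kappa}+\frac Mj\Big)r\le\frac r{24\kappa}.$$

Together with (1.4) and $\|\nabla\psi(u)\|\le3Mr$, this gives

$$\frac{23r}{24\kappa}\le\|q\|\le4Mr,\qquad\nabla\psi(u)^Tq\ge\frac{22}{23}\|q\|^2. \tag{4.2}$$

Let $0<\alpha\le1/(40M^2)$ and $d=-\alpha q$. Then $\|d\|\le r/(10M)$, and (4.1) yields

$$\|S(u+d)-S(u)-S'(u)d\|\le\Big(\frac1{48\kappa}+\frac{M\|d\|}r\Big)\|d\|.$$

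In particular, $5\|S(u+d)-S(u)\|^2\le7M^2\|d\|^2$. By Lemma 2.1(iii) and (4.2),

$$\begin{aligned}\psi(u+d)-\psi(u)&\le\nabla\psi(u)^Td+\frac{r\|d\|}{16\kappa}+10M^2\|d\|^2\\&\le-\Big(\frac{22}{23}-\frac3{46}-\frac14\Big)\alpha\|q\|^2\le-\frac\alpha2\|q\|^2.\end{aligned}$$

So (3.6) holds for every such $\alpha$. Since $1/j\le1/(80M^2)$, we obtain $\alpha_j>1/(80M^2)$. The decrease follows from (3.6) and (4.2).

(ii) Since $\alpha_j\le1$, (3.6) gives $\sum_j\|u_{j+1}-u_j\|^2\le r_k^2$. Hence the steps with $j<J$ have total length at most $\sqrt J\,r_k$. For $j\ge J$, (3.6) and (4.2) give

$$\|u_{j+1}-u_j\|\le\frac{\|F(u_j)\|^2-\|F(u_{j+1})\|^2}{\|q_j\|}\le3\kappa\big(\|F(u_j)\|-\|F(u_{j+1})\|\big).$$

These bounds sum to at most $3\kappa r_k$.

The steps with $j<J$ use $O(J\log J)$ evaluations. By (i) and the stopping rule there are $O(M^2\kappa^2)$ further steps, each using $O(\log M)$ evaluations. For $\kappa\ge M$ we have $J=80M\kappa$, and the count follows. □

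**Theorem 4.1** *If a call of Procedure D does not end, then every accumulation point $\bar u$ of its sequence $\{u_j\}$ satisfies $\nabla\psi(\bar u)=0$ and $F(\bar u)\ne0$. If all calls end, then $r_k\le2^{-k}r_0$ for every iterate. The latter case occurs whenever the level set*

$$\Omega=\{z:\|F(z)\|\le r_0\}$$

*is bounded and all stationary points of $\psi$ in $\Omega$ are KKT points.*

**Proof** In an unending call, $\|F(\bar u)\|\ge r_k/12>0$. Suppose that $\nabla\psi(\bar u)\ne0$, and choose $\kappa\ge1$ so that (1.4) holds near $\bar u$. On bounded sets $S'$ is bounded and uniformly continuous. So for large $M$ all points near $\bar u$ are $(\kappa,M)$-regular. By Lemma 4.1(i), the nonincreasing sequence $\|F(u_j)\|$ then drops by a fixed factor infinitely often, a contradiction. The other assertions follow from (3.8) and the fact that all $u_j$ lie in $\Omega$. □

The analysis of the rate uses one further property of Procedure D, namely a length bound with some constant $K\ge2$:

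$$\|z_{k+1}-z_k\|\le Kr_k\quad\text{for every descent iteration }k<T. \tag{4.3}$$

**Lemma 4.2** *Suppose that $z_T$ has been generated and (4.3) holds. Then $\Lambda$ is doubled at most $\log_2(4K)$ times in the iterations $k<T$, and*

$$\Lambda_k\le8K,\qquad\|z_k-z_T\|\le16Kr_k\qquad(k\le T). \tag{4.4}$$

**Proof** A doubling at iteration $k$ requires $\Lambda_k<4K$. This gives the count and the bound on $\Lambda_k$. Hence every iteration moves by at most $8Kr_k$. Summation using (3.8) completes the proof. □

**Theorem 4.2** *Let $\bar z$ be a KKT point near which (1.4) holds, as is the case under (2.2). Suppose that $\bar z$ is an accumulation point of $\{z_k\}$, or that $z_0$ is sufficiently close to $\bar z$. Then all calls of Procedure D end, and (4.3) holds with $K$ independent of $T$. The iterates reach or converge to a KKT point $z^*$, and $\|z_k-z^*\|\le16Kr_k$. In the first case $z^*=\bar z$.*

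**Proof** Since $F(\bar z)=0$ and $S'$ is continuous, there are $\kappa$, $M$ and $\varrho>0$ such that every point of $\mathbb B(\bar z,\varrho)$ with $F\ne0$ is $(\kappa,M)$-regular. Put $K_0=3\kappa+\sqrt J$. In either case, by (3.8) or by $\Delta_0=2r_0$, there is an index $k_0$ with

$$\|z_{k_0}-\bar z\|+2\Delta_{k_0}+2K_0r_{k_0}<\varrho.$$

As long as the iterates and the points $u_j$ stay in the ball, Lemma 4.1(ii) bounds the path length of iteration $k\ge k_0$ by $\Delta_k+K_0r_k$. These bounds sum to at most $2\Delta_{k_0}+2K_0r_{k_0}$. By induction over the individual steps, the ball is never left.

All calls from iteration $k_0$ onward therefore end, by Lemma 4.1(i). Enlarging $K_0$ to cover the finitely many earlier iterations gives (4.3). The rest follows from (4.4) and (3.8). □

## 5. Superlinear Convergence

We first analyze a finite part of a run and compare each iterate with the last one. No solution is assumed to exist.

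Fix $T\ge1$ such that $z_T$ has been generated and (4.3) holds. For $k<T$, let $C_k$ be the convex hull of $\mathbb B(z_k,\Delta_k)\cup\{z_T\}$. Through Proposition 5.1, we assume that there are $M\ge2$ and $N\ge0$ with

$$\|S'(z)\|\le M,\qquad\|S'(z)-S'(z')\|\le\beta_k:=Nr_k\qquad(z,z'\in C_k,\ k<T). \tag{5.1}$$

Let $\delta_k$ be the largest value of $\|(W_k-H(z_k))s\|$ over the test directions $s$, or zero if there are none. Put

$$\omega_k=\delta_k+\beta_k,\qquad d_k=\|z_k-z_T\|,\qquad\eta_k=\|E_k(z_T)\|.$$

Thus $\omega_k$ measures the error in the derivatives, and $\eta_k$ the error in the choice of $I_k$. Let $\hat r_k=r_k/12$ for a descent iteration and $\hat r_k=r_{k+1}$ otherwise. In both cases $r_{k+1}\le\hat r_k\le r_k/2$.

Finally, let $P=\lceil\log_2(8K)\rceil$. We call $k<T$ *quiet* if $\Lambda$ is not doubled at any iteration $i<T$ with $k\le i\le k+P$. The next two lemmas hold for arbitrary symmetric matrices $W_k$.

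**Lemma 5.1** *If $k$ is quiet, then $\hat r_k\le6\eta_k+21\omega_k\Delta_k$.*

**Proof** Let $i$ be the first doubling iteration in $[k,T)$, or $i=T$ if there is none. In the first case $i\ge k+P+1$, so (4.4) gives $d_i\le16K2^{-P}r_{k+1}\le2r_{k+1}$. In the second case $d_i=0$. Each iteration $j$ with $k<j<i$ moves by at most $\Lambda_kr_j$. Hence

$$d_{k+1}\le2\Lambda_kr_{k+1}+2r_{k+1}\le3\Lambda_kr_{k+1}. \tag{5.2}$$

If $k$ is a descent iteration, it moves by at most $\Delta_k/4$, and $r_{k+1}\le r_k/12$. In that case (5.2) gives

$$d_k\le\Delta_k/2. \tag{5.3}$$

We now omit the subscript $k$. Let $w=R$ if $\|p\|\le\Delta$, and $w=v$ otherwise. By symmetry of $H(z)-W$ and the choice of test directions, $\|(E'(z)-A)^Tw\|\le\delta\|w\|$. Integrating $E'$ along a segment in $C_k$ yields

$$|w^TE(z')|\le\eta\|w\|+\big(\|A^Tw\|+\omega\|w\|\big)\|z'-z_T\|\qquad(z'\in\mathbb B(z,\Delta)). \tag{5.4}$$

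Suppose first that $\|p\|>\Delta$, so that $k$ is a descent iteration. By (3.3) and (5.4) with $z'=z$,

$$\|p\|\le d+18\Lambda(\eta+\omega d).$$

With (5.3) this gives $r\le36\eta+18\omega\Delta$, which implies the claim.

Now suppose that $\|p\|\le\Delta$, and let $\zeta=S(z)+S'(z;W)p$. Since $p^x$ is zero or defines a test direction,

$$\|S(z+p)-\zeta\|\le\omega\Delta. \tag{5.5}$$

The components of $\zeta$ that belong to $E$ form the vector $R$. The other components are positive by (3.1). Since $I_k$ meets every pair, replacing $R$ by zero turns $\zeta$ into a zero of $\Psi$. Lemma 2.1(i) therefore gives

$$\|F(z+p)\|\le3\|R\|+3\omega\Delta. \tag{5.6}$$

If the step is rejected, then (3.3), (5.3) and (5.4) with $z'=z$ give

$$\|R\|\le\eta+(\gamma+\omega)d\le\eta+r/36+\omega\Delta/2.$$

The left side of (5.6) exceeds $r/2$. Thus $5r/12\le3\eta+\frac92\omega\Delta$, which implies the claim.

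If the step is accepted, then (5.5) gives $\|R\|^2\le R^TE(z_{k+1})+\omega\Delta\|R\|$. Apply (5.4) with $z'=z_{k+1}$, and then (5.2) and $r_{k+1}\le r/2$:

$$\|R\|\le\eta+\omega\Delta+(\gamma+\omega)d_{k+1}\le\eta+\tfrac16r_{k+1}+\tfrac52\omega\Delta.$$

Substitution into (5.6) gives $r_{k+1}\le6\eta+21\omega\Delta$. □

The term $\eta_k$ can spoil an arbitrarily late iteration. The next lemma shows that it spoils only a few.

**Lemma 5.2** *There is a set $\mathcal X$ of $O(m\log(KM)+\log^2K)$ indices such that*

$$\hat r_k\le336K\omega_kr_k\qquad(k<T,\ k\notin\mathcal X). \tag{5.7}$$

**Proof** By Lemma 2.1(ii), $\Psi$ has a zero $(0,0,c^*)$ within distance $3r_T$ of $S(z_T)$. The vector $c^*$ is nonnegative and has at most $m$ positive components. Moreover

$$\eta_k\le\|c^*_{I_k}\|+3r_T.$$

Let $\mathcal X$ consist of the indices that are not quiet, the indices $k\ge T-7$, and the set

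$$\mathcal X_0=\{k\le T-8:\ 24\|c^*_{I_k}\|>r_{k+1}\}.$$

If $k\notin\mathcal X$, then $r_T\le2^{-7}r_{k+1}$, so $6\eta_k\le(\frac14+\frac{18}{128})r_{k+1}\le\hat r_k/2$. Lemma 5.1 and (4.4) give (5.7).

By Lemma 4.2, at most $(P+1)\log_2(4K)$ indices are not quiet. It remains to count $\mathcal X_0$. Its definition implies

$$|\mathcal X_0|\le\sum_{j:\,c_j^*>0}\ \sum_{k\le T-8:\ j\in I_k}\min\Big\{1,\Big(\frac{24c_j^*}{r_{k+1}}\Big)^2\Big\}. \tag{5.8}$$

Fix $j$ with $c_j^*>0$. Whenever $j\in I_k$, (3.1), (4.4) and (5.1) give

$$c_j^*\le c_j(z_k)+Md_k+3r_T\le32KMr_k.$$

By (3.8), the terms of the inner sum with $r_{k+1}\ge24c_j^*$ total at most $4/3$. If $k<k'$ index two of the other terms, then

$$\frac{c_j^*}{32KM}\le r_{k'}\le2^{-(k'-k-1)}\,24c_j^*.$$

So there are at most $2+\log_2(768KM)$ such terms, whatever the size of $c_j^*$. Hence (5.8) is $O(m\log(KM))$. □

We turn to the BFGS matrices.

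**Lemma 5.3** *Let $\bar\sigma=4(\sqrt n\,M+40Nr_0)$. At most $\log_2(2\bar\sigma)$ of the iterations $k<T$ restart. The sum of $e_k^2$ over the others is at most $6\bar\sigma^2$.*

**Proof** We show that no restart occurs once the shift is at least $\bar\sigma$. All shifts are then powers of two not exceeding $2\bar\sigma$. The iterations with shift $\sigma$ that do not restart contribute at most $\sigma^2$ to the sum, so both assertions follow.

Consider the iterations $k<T$ with a fixed shift $\sigma\ge\bar\sigma$. Those without a test direction change nothing and may be ignored. Put

$$G=I+H(z_T)/\sigma,\qquad Y_k=\sigma G^{1/2}B_k^{-1}G^{1/2}-I,\qquad b_k=2\beta_k/\sigma.$$

The eigenvalues of $G$ lie in $[3/4,5/4]$. At the first of these iterations, $Y=H(z_T)/\sigma$. Since $\sum\beta_k\le2Nr_0$,

$$\|H(z_T)\|_F/\sigma+10\sum b_k\le1/4. \tag{5.9}$$

Suppose that $\|Y_k\|_F+10b_k\le1/4$, and omit the subscript $k$. Define

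$$\bar s=\frac{G^{1/2}s}{\|G^{1/2}s\|},\qquad\bar y=\frac{G^{-1/2}\hat y}{\sigma\|G^{1/2}s\|}.$$

By (3.4) and (5.1), $\|y-H(z_T)s\|\le\beta$. Hence $\|\bar y-\bar s\|\le b\le1/40$. In particular $s^T\hat y>0$, so (3.7) is well defined. Let $Y_+$ correspond to the matrix given by (3.7), whether or not Step 5 accepts it.

Put $Q=I-\bar s\bar s^T$ and $t=Q\bar y/(\bar s^T\bar y)$, so that $\|t\|\le2b$. The inverse BFGS formula reads

$$I+Y_+=(Q-\bar st^T)(I+Y)(Q-t\bar s^T)+\frac{\bar s\bar s^T}{\bar s^T\bar y}.$$

It follows that

$$\|Y_+-QYQ\|_F\le\tfrac54(4b+4b^2)+2b\le10b.$$

Since $\|QYQ\|_F^2\le\|Y\|_F^2-\|Y\bar s\|^2$, we obtain

$$\|Y_+\|_F\le\|Y\|_F+10b,\qquad\|Y_+\|_F^2\le\|Y\|_F^2-\|Y\bar s\|^2+5b.$$

The first inequality and (5.9) justify our supposition by induction, up to and including a possible restart. Summing the second gives

$$\sum\|Y_k\bar s_k\|^2\le\tfrac1{16}+\tfrac18<\tfrac14.$$

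Finally, $B/\sigma-G=-G^{1/2}(I+Y)^{-1}YG^{1/2}$, so

$$e/\sigma\le\|(B/\sigma-G)s\|+\beta/\sigma\le\tfrac53\|Y\bar s\|+b.$$

Thus $(\sum e_k^2)^{1/2}\le(\frac56+\frac1{40})\sigma<\sigma$. Neither test in Step 5 can fail. □

**Proposition 5.1** *Under (4.3) and (5.1),*

$$\sum_{k<T}\Big(\frac{\hat r_k}{r_k}\Big)^2=O\big(K^2(nM^2+N^2r_0^2)+m\log(KM)\big).$$

**Proof** Each quotient (3.4) satisfies $\|y-H(z_k)s\|\le\beta_k$. Hence $\omega_k\le e_k+2\beta_k$. Each restart and each index in $\mathcal X$ contributes at most $1/4$ to the sum. By (5.7), each remaining index contributes at most $(336K)^2(2e_k^2+8\beta_k^2)$. Now use Lemmas 5.2 and 5.3 and $\sum\beta_k\le2Nr_0$. □

For the global rate we need smoothness on a fixed set.

**Assumption A** There are a constant $M\ge2$ and a convex set $D$, containing $\mathbb B(z,2r_0)$ for every $z\in\Omega$, such that

$$\|S'(z)\|\le M,\qquad r_0\|S'(z)-S'(z')\|\le M\|z-z'\|\qquad(z,z'\in D).$$

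Such an $M$ exists if $\Omega$ is bounded and the second derivatives of $f,g,h$ are locally Lipschitz continuous. It also exists for every quadratic program.

**Theorem 5.1** *There is an absolute constant $C_0\ge1$ with the following property. Let Assumption A hold, let $\kappa\ge M$, and put*

$$\Gamma=C_0\big(M^2\kappa^2(n+\kappa^2)+m\log\kappa\big).$$

*(i) Suppose that $z_T$, $T\ge1$, has been generated, and that (1.4) holds at every point from which Procedure D has taken a step so far. Then at most $\Gamma$ of the first $T$ iterations are descent iterations, each using $O(M^2\kappa^2\log M)$ evaluations, and*

$$\sum_{k<T}\Big(\frac{r_{k+1}}{r_k}\Big)^2\le\Gamma,\qquad r_T\le\min\Big\{\frac14,\frac\Gamma T\Big\}^{T/2}r_0. \tag{5.10}$$

*(ii) Suppose that (1.4) holds on $\Omega$. Then all calls of Procedure D end, and (i) applies to every iterate. The algorithm stops at, or converges Q-superlinearly to, a KKT point $z^*$. Moreover $\|z_k-z^*\|\le192\kappa r_k$ for all $k$.*

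**Proof** (i) By Assumption A, every point of $\Omega$ that satisfies (1.4) and $F\ne0$ is $(\kappa,M)$-regular. Lemma 4.1(ii) gives the evaluation count, and (4.3) with $K=12\kappa$.

Since $\Delta_k\le2r_0$, the set $C_k$ lies in $D$. By (4.4), its diameter is at most $24Kr_k$. So (5.1) holds with $N=24KM/r_0$. For a sufficiently large $C_0$, Proposition 5.1 gives

$$\sum_{k<T}(\hat r_k/r_k)^2\le\Gamma/144.$$

Each descent iteration contributes $1/144$ to this sum, and $r_{k+1}\le\hat r_k$. This proves the bound on descent iterations and the first part of (5.10). The second part follows from (3.8) and the arithmetic-geometric mean inequality.

(ii) All calls end by Lemma 4.1(i). Convergence and the distance bound follow from (4.4). Since $r_k\le3M\|z_k-z^*\|$,

$$\frac{\|z_{k+1}-z^*\|}{\|z_k-z^*\|}\le576\kappa M\,\frac{r_{k+1}}{r_k}.$$

The right side tends to zero by (5.10). □

To see the uniformity, take $f(x)=\frac12\|x-a\|^2$ and $g(x)=x$. Then $\nabla\psi=V^TF$, where $V$ is, after a permutation, block diagonal with $2\times2$ blocks. Each block has the rows $(1,-1)$ and a gradient of $\phi$. Its determinant is at least $2-\sqrt2$ in absolute value, and its norm is at most $2.8$. So $M=2$ and $\kappa=5$ work for all $a$ and $z_0$. The margins $|a_i|$, however, may vanish or lie at $m$ arbitrarily small scales.

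Part (i) also gives a bound that needs no regularity. The target below is the stopping criterion of Cartis, Gould and Toint [2] for least squares problems.

**Corollary 5.1** *Let Assumption A hold. Let $\kappa\ge M$ and $0<\varepsilon\le1/2$ be arbitrary, and put $\theta=\log(1/\varepsilon)$. Within*

$$O\Big(M^2\kappa^2\log M\cdot\min\{\Gamma,\theta\}+\frac{\theta}{\log(2+\theta/\Gamma)}\Big)$$

*evaluations, Algorithm 1 generates a point $z$, possibly inside Procedure D, such that*

$$\|F(z)\|\le\varepsilon r_0\qquad\text{or}\qquad\|\nabla\psi(z)\|<\|F(z)\|/\kappa.$$

**Proof** Such a point appears eventually, by Lemma 4.1(i) and (3.8). We may assume that it is not $z_0$. Let $z_T$ be the last iterate generated before the first such point. If $T\ge1$, then Theorem 5.1(i) and $r_T>\varepsilon r_0$ give $T\log2\le\theta$ and $T\log(T/\Gamma)\le2\theta$. Using the first inequality for $\theta\le\Gamma$ and the second otherwise, we get

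$$T+1=O\big(\theta/\log(2+\theta/\Gamma)\big).$$

At most $1+\min\{\Gamma,T\}$ calls of Procedure D have been started. Lemma 4.1(ii) and Proposition 3.1 give the count. □

The next theorem requires neither Assumption A nor any global regularity. Its smoothness hypothesis is the pointwise one used in [16].

**Theorem 5.2** *In the situation of Theorem 4.2, suppose that the run is infinite. Suppose also that, for some constant $H_0$, each of the functions $\varphi=f,g_i,h_j$ satisfies*

$$\|\nabla^2\varphi(x)-\nabla^2\varphi(x^*)\|\le H_0\|x-x^*\|\qquad\text{for $x$ near $x^*$}.$$

*Then $z_{k+1}=z_k+p_k$ for all large $k$, and*

$$\sum_k\frac{\|z_{k+1}-z^*\|^2}{\|z_k-z^*\|^2}<\infty.$$

*In particular, the convergence is Q-superlinear.*

**Proof** Take $K$ from Theorem 4.2. For every $T$ and $k<T$ we have $C_k\subset\mathbb B(z^*,24Kr_k)$. By the hypothesis and continuity, there are $M\ge2$ and $N'$ such that

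$$\|S'(z)\|\le M,\qquad\|S'(z)-S'(z^*)\|\le N'\|z-z^*\|\qquad\text{on }\mathbb B(z^*,24Kr_0).$$

So (5.1) holds for all $T$ with $N=48KN'$. Proposition 5.1 shows that $\sum_k(\hat r_k/r_k)^2<\infty$. Hence there are finitely many descent iterations. The remaining claim follows from $r_k/(3M)\le\|z_k-z^*\|\le16Kr_k$. □

Lemma 5.2 applies to other Hessian approximations as well. Consider the cyclic scheme of Polak [19]. Start with $\tilde W=0$. In place of Steps 4 and 5, replace column $i=1+(k\bmod n)$ of $\tilde W$ by the quotient (3.4), taking for $s$ the $i$th coordinate vector and $t=\Delta_k$. Then set $W_{k+1}=(\tilde W+\tilde W^T)/2$. This variant also needs at most two evaluations per iteration outside Procedure D.

**Theorem 5.3** *For the cyclic variant, let the hypotheses of Theorem 5.1(i) hold, including Assumption A and $\kappa\ge M$. Let $\tau>1$ solve $\tau^{n+1}=\tau^n+1$. There is a number $T_0=O(n+m\log\kappa+\log^2\kappa)$, independent of $T$, such that at most $T_0$ of the first $T$ iterations are descent iterations, and*

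$$r_T\le2^{-\tau^{T-T_0}}r_0\qquad\text{if }T\ge T_0.$$

**Proof** As in Theorem 5.1, (4.3) and (5.1) hold with $K=12\kappa$ and $N=24KM/r_0$. For $n\le k<T$, comparing each column with that of $H(z_T)$ gives

$$\|W_k-H(z_T)\|\le\sum_{i=k-n}^{k-1}\beta_i\le2Nr_{k-n}.$$

Hence $\omega_k\le2Nr_{k-n}+2\beta_k\le3Nr_{k-n}$. With $C=1008KNr_0=O(M\kappa^2)$, Lemma 5.2 yields

$$\hat r_k\le Cr_kr_{k-n}/r_0\qquad(n\le k<T,\ k\notin\mathcal X). \tag{5.11}$$

A descent iteration outside $\mathcal X$ therefore has $k\le n+\log_2(12C)$. This proves the first claim.

For the second, assume $r_T>0$ and put $a_k=\log_2(r_0/(Cr_k))$. This sequence increases, and $a_k\ge1$ for $k\ge k_0:=\lceil\log_2(2C)\rceil$. Let $k_1<\dots<k_l$ be the indices in $[k_0+n,T)$ outside $\mathcal X$, and put $k_{l+1}=T$. Since $k_{i-n}\le k_i-n$, (5.11) gives

$$a_{k_{i+1}}\ge a_{k_i}+a_{k_{i-n}}\qquad(n<i\le l).$$

By induction, $a_{k_i}\ge\tau^{i-n-1}$. Thus $a_T\ge\tau^{l-n}$, where $l\ge T-k_0-n-|\mathcal X|$. The bound on $|\mathcal X|$ completes the proof. □

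Finally we return to the question of [16]. In the next proposition and its proof, the notation is that of [16].

**Proposition 5.2** *Apply Algorithm 1 of [16] to $\min\{x^2/2:\ x\ge0\}$. Let $a=2-\sqrt2$ and $e=(1,1)^T$. Take $\gamma=1$, $\beta=1/2$, $z_0=10^{-4}e$ and $B_0=(5a^2/8)I$, and always choose the largest admissible smoothing parameter $\epsilon_k$. Then*

$$2\cdot10^{-4}\le\|z_{k+1}\|/\|z_k\|\le0.201\qquad\text{for all }k.$$

*Thus the convergence to the solution $0$ is only linear, although Assumptions A and B of [16] hold except for strict complementarity.*

**Proof** Here $F=(x-\lambda,-\phi(x,\lambda))$. The smoothed map $F_k$ replaces $\phi(w)$ by $\phi(w)+\max\{\epsilon_k-\|w\|,0\}^2/(2\epsilon_k)$. We prove by induction that

$$z_k=t_ke,\quad0<t_k\le10^{-4},\quad\epsilon_k=\frac{at_k}2,\quad B_ke=b_ke,\quad\vartheta_k:=1-\frac{a^2}{2b_k}\in[2\cdot10^{-4},\,0.201].$$

This holds for $k=0$ with $\vartheta_0=1/5$.

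Assume it for $k$. Then $F_k(z_k)=F(z_k)=(0,at_k)$. The matrix $Q_k$ of [16, (3.2)] has second column $(a/2)e$. Since $L(z_k)=0$, the step is

$$-B_k^{-1}Q_kF_k(z_k)=-(1-\vartheta_k)t_ke.$$

It is accepted with unit length because $\vartheta_k\le\beta$. Thus $t_{k+1}=\vartheta_kt_k$, and [16, (3.18)] gives $\epsilon_{k+1}=at_{k+1}/2$.

Let $C=2\sqrt2/a$. Then $C\vartheta_k\le0.971$, so $\|z_{k+1}\|<\epsilon_k$ and

$$F_k(z_{k+1})-F_k(z_k)=-at_k\Big(1-\vartheta_k+\tfrac14(1-C\vartheta_k)^2\Big)(0,1)^T.$$

Since $L(z_{k+1})=L(z_k)$, formulas (3.8), (3.10) and (3.11) of [16] give the secant vector

$$y_k=Q_k\big(F_k(z_{k+1})-F_k(z_k)\big)+at_k(z_{k+1}-z_k).$$

The secant equation now yields $B_{k+1}e=b_{k+1}e$, where

$$b_{k+1}=\frac{a^2}2(1+w_k),\qquad w_k=\frac{(1-C\vartheta_k)^2}{4(1-\vartheta_k)}+\frac{2t_k}a.$$

We have $2.1\cdot10^{-4}\le w_k\le0.251$. So $\vartheta_{k+1}=w_k/(1+w_k)$ lies in the required interval, which completes the induction.

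The map $F$ is positively homogeneous and vanishes only at $0$, so its level sets are bounded. The second derivatives are constant, and $\det\nabla F_k(0)=2$. This verifies the remaining assumptions of [16]. □

## 6. Discussion

Under Assumption A and (1.4), degeneracy has a bounded cost for Algorithm 1. Wrong guesses of the active set spoil $O(m\log\kappa)$ iterations, however small the positive slacks and multipliers are. Together with the square summability of the BFGS errors, this gives the global rate (1.5).

The results have limits. Inequality (1.4) on the whole level set is a real restriction for nonconvex problems. Without it, the method may approach a stationary point of $\psi$ that is not a KKT point, as Theorem 4.1 and Corollary 5.1 allow. Each iteration requires a spectral decomposition, which is more expensive than the linear algebra in [16]. Proposition 5.2 concerns one admissible choice of smoothing parameters and says nothing about other choices. We have not tested the method numerically, and we do not claim that the powers of $M$ and $\kappa$ in $\Gamma$ are sharp. Whether the term $m\log\kappa$ can be reduced while keeping linear subproblems remains open.
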